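# Nonlinear Optimization: Hölder Exponents of Structural Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^2$-problems with compact feasible set,

$$\text{Min } f(x)\ \text{ on }\ M=\{x\in\mathbb R^n\mid H(x)=0,\ G(x)\ge0\}.$$

Such a problem is structurally stable if its lower level sets are carried onto those of any nearby problem by a homeomorphism $\Phi(t,x)=(\psi(t),\phi_t(x))$, where $t$ is the level. We ask how regular $\Phi$ can be. For structurally stable problems we prove:

1. $\Phi$ and $\Phi^{-1}$ can always be chosen Hölder continuous with exponent $1/2$, with $\psi$ bi-Lipschitz. For such $\psi$, a larger common exponent is possible only if the exponent $1$ is.
2. If $\psi$ need not be bi-Lipschitz and the active gradients are linearly independent at all Kuhn–Tucker points, the best common exponent is $1$ under strict complementarity, and exactly $1/\sqrt2$ otherwise.

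An example shows that $1/\sqrt2$ need not be attainable without linear independence.

**AMS Subject Classification.** 90C31.

**Key words.** Structural stability, Hölder homeomorphism, strong stability, strict complementarity, critical cone.

## 1. Introduction, Main Result

Let $I,J$ be finite sets with $|I|=m<n$. Let $f$, $H=(h_i)_{i\in I}$ and $G=(g_j)_{j\in J}$ be of class $C^2$ on $\mathbb R^n$. With the problem

$$\mathcal P:\ \text{Minimize } f \text{ on } M=\{x\mid H(x)=0,\ G(x)\ge0\}$$

we associate the sets

$$\mathcal L^t=\{x\in M\mid f(x)\le t\},\qquad E(\mathcal P)=\{(t,x)\mid x\in\mathcal L^t\}.$$

DEFINITION 1.1. An *equivalence* from $\mathcal P$ to $\tilde{\mathcal P}$ is a homeomorphism $\Phi(t,x)=(\psi(t),\phi_t(x))$ of $\mathbb R\times\mathbb R^n$, with $\psi$ increasing, which maps $E(\mathcal P)$ onto $E(\tilde{\mathcal P})$. It has *type* $(\alpha,\beta)\in(0,1]^2$ if $\Phi$ is locally $\alpha$-Hölder and $\Phi^{-1}$ is locally $\beta$-Hölder, jointly in $(t,x)$. □

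DEFINITION 1.2. $\mathcal P$ is *structurally stable* if there is an equivalence from $\mathcal P$ to every $\tilde{\mathcal P}$ in some neighbourhood of $\mathcal P$ in the strong (Whitney) $C^2$-topology. It is *$(\alpha,\beta)$-stable* if these equivalences can be chosen of type $(\alpha,\beta)$. The Hölder constants may depend on $\tilde{\mathcal P}$. □

For compact $M$, structural stability is equivalent to the following three conditions. Necessity is due to Guddat and Jongen [1], sufficiency to Jongen and Weber [2].

C1. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $M$.

C2. All Kuhn–Tucker points are strongly stable in Kojima's sense.

C3. $f$ is injective on the set of Kuhn–Tucker points.

The homeomorphisms of [2] are Lipschitz in $(t,x)$ away from the Kuhn–Tucker points. Near these points only continuity is obtained. We determine how much regularity can be kept there. The answer involves one more condition.

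C2\*. Every Kuhn–Tucker point is nondegenerate or a vertex minimum.

MAIN THEOREM. *Let $M$ be compact and let $\mathcal P$ satisfy* C1–C3.

(i) *$\mathcal P$ is $(\frac12,\frac12)$-stable, and $\psi$ can be chosen bi-Lipschitz.*

(ii) *If LICQ holds at all Kuhn–Tucker points, then $\mathcal P$ is $(\alpha,\beta)$-stable whenever $\alpha\beta\le\frac12$.*

(iii) *If* C2\* *holds, then $\mathcal P$ is $(1,1)$-stable.*

(iv) *If* C2\* *fails, then $(\alpha,\beta)$-stability implies $\alpha\beta\le\frac12$, and $(\alpha,\beta)$-stability with bi-Lipschitz $\psi$ implies $\min(\alpha,\beta)\le\frac12$.*

COROLLARY. *Assume in addition LICQ at all Kuhn–Tucker points. The largest $\alpha$ for which $\mathcal P$ is $(\alpha,\alpha)$-stable equals $1$ if strict complementarity holds at all these points, and $1/\sqrt2$ otherwise.* □

The number $1/\sqrt2$ can be seen by comparing $x^2$ with $x^2+ax$, $a>0$, on $[0,1]$. The lower level sets at the levels $t$ and $s=\psi(t)$ have lengths $\sqrt t$ and about $s/a$. Hence $s\le Ct^\alpha$ and $\sqrt t\le Cs^\beta$, so that $\alpha\beta\le\frac12$. By (ii), nothing worse happens under LICQ, whatever the dimension and the index.

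We now explain the notions used above. Let $J_0$ be the set of inequalities active at $\bar x\in M$, and put

$$W(\tilde J)=\{\xi\mid DH(\bar x)\xi=0,\ Dg_j(\bar x)\xi=0,\ j\in\tilde J\}.$$

LICQ means that the gradients of all active constraints are linearly independent. MFCQ means that $DH(\bar x)$ has rank $m$ and that there is an *MF-vector*, i.e. a vector $\xi\in\ker DH(\bar x)$ with $Dg_j(\bar x)\xi>0$ for $j\in J_0$.

A *Kuhn–Tucker point* $\bar x$ is a critical point of $L=f-\sum_I\lambda_ih_i-\sum_{J_0}\mu_jg_j$ for some multiplier $(\lambda,\mu)$ with $\mu\ge0$. Put $J_+=\{j\mid\mu_j>0\}$. *Strict complementarity* means $J_+=J_0$. The point is *nondegenerate* if LICQ and strict complementarity hold and $D^2L(\bar x)$ is nonsingular on $W(J_0)$. We call it a *vertex minimum* if $W(J_+)=\{0\}$ for every multiplier. Under LICQ a vertex minimum is nondegenerate, so the Corollary follows from the Main Theorem. The *critical cone* is

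$$\mathcal C=\{\xi\mid DH(\bar x)\xi=0,\ Df(\bar x)\xi\le0,\ Dg_j(\bar x)\xi\ge0,\ j\in J_0\}.$$

It lies in $W(J_+)$, and under LICQ it spans this space.

Strong stability means that the Kuhn–Tucker point persists, locally uniquely and continuously, under $C^2$-perturbations.

LEMMA 1.1 (Kojima [3]; cf. [2]). *Let MFCQ hold at a Kuhn–Tucker point $\bar x$.*

(i) *Under LICQ, $\bar x$ is strongly stable iff the determinants of $D^2L(\bar x)$ on the spaces $W(\tilde J)$, $J_+\subset\tilde J\subset J_0$, are nonzero and of one sign (the determinant on $\{0\}$ being $1$). Its index is the number of negative eigenvalues on $W(J_+)$.*

(ii) *Without LICQ, $\bar x$ is strongly stable iff $D^2L(\bar x)$ is positive definite on $W(J_+)$ for every multiplier. Its index is $0$.*

(iii) *Strong stability and the index persist under small $C^2$-perturbations.* □

At index $0$ the second order sufficient condition holds, so $f(x)\ge f(\bar x)+c|x-\bar x|^2$ on $M$ near $\bar x$. We also use Hoffman's bound [4]: the distance of a point from a polyhedral cone is at most a constant times its largest violation of the defining inequalities.

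The main assertions are (i), (ii) and (iv). Part (iii) completes the alternative; stability of nondegenerate problems under LICQ is classical (cf. [5]). The known Hölder estimates in parametric optimization (e.g. [6]) concern a different question, namely the dependence of solutions on the data. Obstructions to Hölder equivalence of singularities were found in [7]. By [8], two germs definable in a polynomially bounded o-minimal structure have tangent cones of equal dimension if they are bi-$\alpha$-Hölder equivalent with $\alpha$ close enough to $1$. Our Lemma 5.3 is a relative of that result, with a sharp threshold.

Several tools are borrowed. Lemma 3.1 is the flow technique of [9] and [2, Section 3]. The splitting in Lemma 4.1 is akin to the $\mathcal{VU}$-decomposition of [10]. Bounding Hölder exponents by topological width arguments is familiar from [11]. We also use Moser's path method and Alexander's trick.

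Sections 2–4 prove (i)–(iii), without using the sufficiency theorem of [2]. Section 5 proves (iv) and shows that LICQ cannot be omitted in (ii).

## 2. Reduction to Fixed Equality Constraints and Fixed Kuhn–Tucker Points

The letters $c,C$ denote positive constants. A *cutoff* at a point is a $C^2$-function with values in $[0,1]$ and small compact support which equals $1$ near that point.

Let $\bar x_1,\dots,\bar x_l$ be the Kuhn–Tucker points of $\mathcal P$, with values $\bar t_i$. The feasible sets of nearby problems lie in a prescribed neighbourhood of $M$. Under MFCQ, limits of Kuhn–Tucker points are Kuhn–Tucker points. Hence, by Lemma 1.1, a nearby problem $\tilde{\mathcal P}$ satisfies C1–C3 and has exactly $l$ Kuhn–Tucker points $\tilde x_i$, close to the $\bar x_i$. We simplify $\tilde{\mathcal P}$ by diffeomorphisms which tend to the identity in $C^2$ as $\tilde{\mathcal P}\to\mathcal P$. They do not affect the type of an equivalence.

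*The equality constraints.* Choose a bounded open set $\Omega\supset M$ and a smooth $n\times m$ matrix function $R$ such that $DH\cdot R$ is invertible on $\bar\Omega$. By the implicit function theorem, the equation $\tilde H(x+R(x)\eta)=H(x)$ has a $C^2$-small solution $\eta(x)$ near $\bar\Omega$. Cutting $\eta$ off outside $\bar\Omega$ gives a diffeomorphism of $\mathbb R^n$. So we may assume that $\tilde H=H$ on $\Omega$.

*The Kuhn–Tucker points.* If LICQ holds at $\bar x_i$, take a chart $\zeta=(H,(g_j)_{j\in J_0},z)$ centred at $\bar x_i$, and put

$$\tilde\zeta=\big(H,\ (\tilde g_j-\tilde g_j(\tilde x_i))_{j\in J_0},\ z-z(\tilde x_i)\big).$$

Otherwise do the same without the $g_j$. In the chart $\zeta$, interpolate between $\tilde\zeta^{-1}\circ\zeta$ and the identity by means of a cutoff. The resulting diffeomorphism preserves $H$. Finally, compose $\tilde f$ with a diffeomorphism of $\mathbb R$ which adjusts its Kuhn–Tucker values. We may thus assume:

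(2.1) $\tilde{\mathcal P}$ has the Kuhn–Tucker points $\bar x_i$, with values $\bar t_i$. If $\mathcal P$ satisfies LICQ at $\bar x_i$, the functions $\tilde g_j-g_j$, $j\in J_0$, are constant near $\bar x_i$.

From now on we work on the manifold $N=\{x\in\Omega\mid H(x)=0\}$. Choose $t^*$ so large that $|f|<t^*-1$ on $N$ for all objective functions below, and put $X=[-t^*,t^*]\times N$.

A *transformation* is a homeomorphism $(\psi,\phi_t)$ of $X$ such that $\psi$ is increasing, $\phi_{-t^*}=\mathrm{id}$, and all $\phi_t$ are the identity outside one compact subset of $N$. We write $E\approx E'$ if a bi-Lipschitz transformation with $\psi=\mathrm{id}$ maps $E$ onto $E'$.

LEMMA 2.1. *A transformation $\Phi$ of type $(\alpha,\beta)$ from $E(\mathcal P)\cap X$ onto $E(\tilde{\mathcal P})\cap X$ extends to an equivalence of the same type.*

*Proof.* Near the compact set just mentioned, use the tubular coordinates $(x,h)\mapsto x+R(x)h$, with $x\in N$ and $|h|<2\delta$. Extend $\psi$ by the identity, and put $\phi_t=\mathrm{id}$ for $t<-t^*$. Let $\tau$ decrease from $t^*$ to $-t^*$ on $[0,\delta]$ in such a way that $\tau+\psi\circ\tau$ is affine, and let $\tau=-t^*$ afterwards. Then $\tau$ and $\psi\circ\tau$ are Lipschitz. The extension

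$$(t,x,h)\mapsto\big(\psi(t),\ \phi_{\min(t,\tau(|h|))}(x),\ h\big)$$

is $\alpha$-Hölder. The $x$-component of its inverse at $(s,x,h)$ is that of $\Phi^{-1}(\min(s,\psi(\tau(|h|))),x)$, which is $\beta$-Hölder. □

## 3. Global Construction, Lipschitz Transformations

In this section $\mathcal P$ is any problem on $N$ as above which satisfies C1–C3. Put $\rho_0(t,x)=f(x)-t$, $\rho_j=-g_j$ for $j\in J$, and $\rho=\max_j\rho_j$. Then $E(\mathcal P)=\{\rho\le0\}$.

A system $(\rho'_j)$ is *$\eta$-close* to $\mathcal P$ if each $\rho_j'$ is Lipschitz on $X$, is $C^1$ in $x$, and satisfies $|\rho'_j-\rho_j|+|D_x(\rho'_j-\rho_j)|\le\eta$. Its maximum is denoted by $\rho'$.

LEMMA 3.1. *For every open set $\mathcal V\subset X$ containing all $(\bar t_i,\bar x_i)$ there is an $\eta>0$ with the following property. If two systems are $\eta$-close to $\mathcal P$ and $\rho'=\rho''$ on $\mathcal V$, then $\{\rho'\le0\}\approx\{\rho''\le0\}$. The transformation fixes every point at which $\rho'=\rho''$.*

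*Proof.* The set $Z=\{\rho=0\}\setminus\mathcal V$ is compact. By MFCQ and the theorem of the alternative, at each of its points some vector $\xi$ tangent to $N$ satisfies $D_x\rho_j\,\xi<0$ for all active $j$. A partition of unity gives a compactly supported $C^1$-field $\xi(t,x)$ and a neighbourhood $\mathcal W$ of $Z$ on which $D_x\rho_j\,\xi\le-3c$ whenever $\rho_j\ge\rho-c$. For small $\eta$, both $\rho'$ and $\rho''$ decrease at rate at least $2c$ along the trajectories in $\mathcal W$.

Take $\chi$ with values in $[0,1]$, supported in $\mathcal W$ and equal to $1$ near $Z$. Put $\hat\rho=(1-\chi)\rho'+\chi\rho''$. For small $\eta$, this function decreases at rate at least $c$ in $\mathcal W$. It has the same sign as $\rho''$, since $|\rho|$ is bounded away from zero outside $\mathcal V\cup\{\chi=1\}$.

Move each point $p$ along its trajectory to the point where $\hat\rho$ equals $\rho'(p)$. The time needed has modulus at most $2\eta/c$, and it vanishes where $\hat\rho=\rho'$. It is Lipschitz in $p$, because both functions are Lipschitz and the rate is at least $c$. Exchanging $\rho'$ and $\hat\rho$ gives the inverse map. □

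Now let LICQ hold at a Kuhn–Tucker point $\bar x$, with $f(\bar x)=0$, and put $J_{00}=J_0\setminus J_+$. As coordinates on $N$ centred at $\bar x$ we take $w_i=\mu_ig_i$ for $i\in J_+$, $v_j=g_j$ for $j\in J_{00}$, and further functions $z$.

By Lemma 1.1(i), $D^2_zf(0)$ is nonsingular, and all principal minors of its Schur complement in $D^2_{(v,z)}f(0)$ are positive. After replacing $z$ by suitable linear functions $(z^+,z^-)$ of $(v,z)$, we therefore have

$$f=\sum w_i+Q(v)+|z^+|^2-|z^-|^2+O(|w||x|)+o(|x|^2),\tag{3.1}$$

with $Q$ positive definite. Locally $M=\{w\ge0,\ v\ge0\}$, and the index is $\dim z^-$. Put $u=(v,z^+,z^-)$ and $\Xi(x)=(w,v,z^+,-z^-)$. Near $0$,

$$Df\cdot\Xi\ge c\,(|w|+|u|^2)\qquad\text{for } w\ge0.\tag{3.2}$$

DEFINITION 3.1. A $C^2$-continuous path $\mathcal P_\sigma$, $\sigma\in[0,1]$, of problems satisfying C1–C3 is *admissible* at $\bar x$ if LICQ holds at $\bar x$ and the following do not depend on $\sigma$:

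- the Kuhn–Tucker points and their values;
- the data near the Kuhn–Tucker points other than $\bar x$;
- the sets $J_0$ and $J_+$ at $\bar x$, and the functions $g_j$, $j\in J_0$, near $\bar x$. □

LEMMA 3.2. *For an admissible path, $E(\mathcal P_0)\approx E(\mathcal P_1)$.*

*Proof.* By compactness it suffices to compare a member of the path, with objective $f$, to a nearby member, with objective $f'$. Let $\chi$ be a cutoff at $\bar x$, and put $b=\chi\cdot(f'-f)$. By Lemma 3.1 we only have to pass from $f$ to $f+b$, with the constraints unchanged.

The function $b$ is $C^2$-small, and $b(0)=0$, $D_ub(0)=0$. Hence each $f_\tau=f+\tau b$, $0\le\tau\le1$, satisfies (3.2) and $\partial f_\tau/\partial w_i\ge c$ near $0$. With a cutoff $\chi_1(w)$, put

$$V^1=-\chi_1(w)\,\frac{b(0,u)}{(Df_\tau\cdot\Xi)(0,u)}\,\Xi(0,u),\qquad V^2=-\frac{b+Df_\tau\cdot V^1}{\sum_i|w_i|\,\partial f_\tau/\partial w_i}\,(w,0).$$

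The first quotient is bounded and has gradient $O(1/|u|)$, so $V^1$ is Lipschitz. The second numerator is Lipschitz and vanishes for $w=0$, so $V^2$ is Lipschitz for the same reason.

The field $V^1+V^2$ has compact support and is tangent to all hyperplanes $w_i=0$ and $v_j=0$. On $M$ it satisfies $Df_\tau\cdot(V^1+V^2)=-b$. Its flow is therefore bi-Lipschitz, preserves $M$, and carries $f|_M$ to $f_\tau|_M$. Let $\phi_t$ be the flow up to time $\min(1,t+t^*)$. □

LEMMA 3.3. *Let $Q^*$ be any positive definite form. There is an admissible path from $\mathcal P$ to a problem with the same constraints whose objective near $\bar x$ is*

$$f^*=\sum w_i+Q^*(v)+|z^+|^2-|z^-|^2.\tag{3.3}$$

*Proof.* Take a cutoff $\chi$ with $|x||D\chi|\le\delta$, for instance a slowly varying function of $\log|x|$. Put $f_\sigma=f+\sigma\chi(f^*-f)$. Both $f$ and $f^*$ satisfy (3.2), and $f^*-f=O(|x|^2)$. So $f_\sigma$ satisfies (3.2) when $\delta$ is small. Since $\Xi$ is tangent to all faces of $M$, no new Kuhn–Tucker point appears. The origin remains strongly stable because $(1-\sigma)Q+\sigma Q^*$ is positive definite. □

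## 4. The Local Construction

Let $\mathcal O$ be a convex open neighbourhood of $\mathcal P$ in which C1–C3 hold and there are exactly $l$ Kuhn–Tucker points. Fix cutoffs $\chi_i$ at the $\bar x_i$ with disjoint supports. For $\tilde{\mathcal P}$ as in (2.1), put

$$\mathcal P^i=\mathcal P+(\chi_1+\dots+\chi_i)(\tilde{\mathcal P}-\mathcal P),\qquad i=0,\dots,l.$$

If $\tilde{\mathcal P}$ is close to $\mathcal P$, these problems lie in $\mathcal O$, and $E(\mathcal P^l)\approx E(\tilde{\mathcal P})$ by Lemma 3.1.

Choose $\varepsilon>0$ so that the intervals $[\bar t_i-\varepsilon,\bar t_i+\varepsilon]$ are disjoint. We shall map $E(\mathcal P^{i-1})$ onto $E(\mathcal P^i)$ by a transformation which, for $|t-\bar t_i|\ge\varepsilon$, is bi-Lipschitz with $\psi(t)=t$. In the composition, at most one factor is then non-Lipschitz near any given point. So no exponent is lost.

Fix $i$, and write $\mathcal P'=\mathcal P^{i-1}$, $\mathcal P''=\mathcal P^i$, $\bar x_i=0$ and $\bar t_i=0$. We use the following elementary fact.

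(H) If a map on a closed convex cone is positively homogeneous of degree at least $\gamma$, and locally $\gamma$-Hölder off the origin, then it is $\gamma$-Hölder on bounded sets.

### Case 1: LICQ fails at $\bar x_i$

Here $\bar x_i$ is a local minimum. We first parametrize the level sets of a maximum function.

LEMMA 4.1. *Let $F=\max_jF_j$, with finitely many $C^2$-functions $F_j$ on an open ball about $0$. Assume:*

- *$F(0)=0$ and $F(y)\ge c|y|^2$ near $0$;*
- *$K=\{F\le t_0\}$ is compact, where $t_0>0$;*
- *at each point of $K\setminus\{0\}$, all active $F_j$ have positive derivative along some common vector.*

*Put $\Sigma=\{F=t_0\}$. There is a bijection $\Gamma:(0,t_0]\times\Sigma\to K\setminus\{0\}$ with $F(\Gamma(t,\omega))=t$, $\Gamma(t_0,\omega)=\omega$, and*

$$cD\le|\Gamma(t,\omega)-\Gamma(t',\omega')|\le C\sqrt D,\qquad D=|t-t'|+\min(t,t')\,|\omega-\omega'|.\tag{4.1}$$

*If the cone $\mathcal C=\{y\mid DF_j(0)y\le0\text{ for all } j\text{ active at }0\}$ is $\{0\}$, then $\sqrt D$ may be replaced by $D$.*

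*Proof.* By the third assumption, $0$ is the only minimizer of $F$ on $K$. We first treat small levels, where only the indices active at $0$ matter.

Write $y=(u,w)$ with $u\in\operatorname{span}\mathcal C$ and $w\perp\mathcal C$, and put $\Delta_r(u,w)=(ru,r^2w)$. If $F(y)\le r^2$, then $|y|\le Cr$ and $DF_j(0)y\le Cr^2$. Hoffman's bound gives $|w|\le Cr^2$. So the sets $K_r=\Delta_r^{-1}\{F\le r^2\}$ lie well inside one fixed ball $\mathcal B$.

Let $J'$ consist of those $j$ for which $DF_j(0)$ vanishes on $\mathcal C$. Put

$$F_j^r=r^{-2}(F_j\circ\Delta_r-r^2)\quad(j\in J'),\qquad F_j^r=r^{-1}(F_j\circ\Delta_r-r^2)\quad(j\notin J').$$

Then $K_r=\{\max_jF_j^r\le0\}$. On $\mathcal B$, the derivatives $r\,\partial_rF_j^r$ are bounded. As $r\to0$, the $F_j^r$ converge in $C^1(\mathcal B)$ to

$$F_j^0=DF_j(0)w+\tfrac12D^2F_j(0)(u,u)-1\quad(j\in J'),\qquad F_j^0=DF_j(0)u\quad(j\notin J').$$

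Choose $o$ in the relative interior of $\mathcal C$, close to $0$. Then $F_j^0(o)<0$ for all $j$. Consider the field $V=(u-o,2w)$. At a zero of $F_j^0$ in $\mathcal B$, the derivative of $F_j^0$ along $V$ is

$$2-D^2F_j(0)(u,o)\ge1\quad(j\in J'),\qquad -DF_j(0)o>0\quad(j\notin J').$$

Hence, for small $r$, the function $\max_jF_j^r$ increases along $V$ at a uniform rate near its zero set.

Fix a small sphere about $o$. The trajectory through a point $\omega$ of this sphere meets that zero set exactly once, say at $Y(r,\omega)$. The map $Y$ is Lipschitz in $(\log r,\omega)$, and $\omega$ is a Lipschitz function of $Y$ alone. Put $\Gamma(r^2,\omega)=\Delta_rY(r,\omega)$.

Take two points $y=\Delta_rY$ and $y'=\Delta_{r'}Y'$, with $r\le r'$. Then

$$|y-y'|\le C(r'-r)+r|Y-Y'|\le C\big(r'-r+r|\omega-\omega'|\big)\le C\sqrt D.$$

If $\mathcal C=\{0\}$, then $\Delta_r=r^2\,\mathrm{id}$, and the same computation gives the bound $CD$. Conversely, $|t-t'|\le C|y-y'|$ since $F$ is Lipschitz, and

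$$r^2|Y-Y'|\le r^2|\Delta_r^{-1}(y-y')|+r^2|(\Delta_{r'/r}-\mathrm{id})Y'|\le|y-y'|+C|t-t'|.$$

This proves (4.1) for levels up to some $t_1>0$, with the sphere in place of $\Sigma$.

On $\{t_1\le F\le t_0\}$, a partition of unity gives a smooth field along which $F$ increases at a positive rate. Its flow identifies this set, in a bi-Lipschitz way, with $[t_1,t_0]\times\Sigma$. Join the two parametrizations at the level $t_1$, where both are bi-Lipschitz. □

We now turn $E(\mathcal P')$ into the epigraph of such a function. In a chart of $N$, choose an MF-vector $\xi$ with $Df(0)\xi<1$, and substitute $x=y+t\xi$. In the coordinates $(t,y)$, every active $\rho'_j$ has negative $t$-derivative. After decreasing $\varepsilon$, the implicit function theorem gives a box $|t|<\varepsilon$, $|y|<\delta$ in which

$$E(\mathcal P')=\{t\ge F(y)\},\qquad F=\max_jF_j,\quad F_j\in C^2,\quad|F_j|<\varepsilon/2.$$

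Since $\mathcal P'=\mathcal P$ near $0$, neither the box nor $F$ depends on $\tilde{\mathcal P}$.

The point $x=y+F(y)\xi$ is feasible, so $F(y)\ge f(x)\ge c|x|^2$. Hence $F$ grows quadratically. Each $DF_j$ is a positive multiple of $D_x\rho_j'$. Thus the third assumption of Lemma 4.1 expresses the absence of other Kuhn–Tucker points, and $\mathcal C$ is the critical cone. So the lemma applies with some $t_0<\varepsilon/2$.

Let $\chi(t,y)$ be a cutoff at the origin, supported in $\{|t|<t_0,\ F<t_0\}$. Put $\rho_j^*=\rho'_j+\chi(\rho''_j-\rho'_j)$, where $(\rho_j'')$ is the system of $\mathcal P''$. For $\tilde{\mathcal P}$ close to $\mathcal P$, Lemma 3.1 gives $\{\rho^*\le0\}\approx E(\mathcal P'')$.

In the box, $\{\rho^*\le0\}$ is likewise the epigraph of a maximum function $F^*$. We have $F^*=F$ where $F\ge t_0$, and $F^*<t_0$ elsewhere. Lemma 4.1 applies to $F^*$, with the same $K$ and $\Sigma$. Indeed, on a fixed neighbourhood of $0$ the function $F^*$ describes $\mathcal P''$, whose Kuhn–Tucker point has index $0$. Outside that neighbourhood, the third assumption persists by $C^1$-closeness.

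Define $\phi=\Gamma^*\circ\Gamma^{-1}$ on $K\setminus\{0\}$, and $\phi=\mathrm{id}$ elsewhere. Then $F^*\circ\phi=F$. By (4.1), both $\phi$ and $\phi^{-1}$ are $\frac12$-Hölder.

Let $\nu(t)\in[0,1]$ be Lipschitz, equal to $1$ for $|t|\le\varepsilon/2$ and to $0$ for $|t|\ge3\varepsilon/4$. Put $\phi_t(y)=\nu\,\phi(y/\nu)$, read as $y$ when $\nu=0$. By (H), applied in the variables $(y,\nu)$, this transformation has type $(\frac12,\frac12)$. It maps one epigraph onto the other, because for $|t|\ge\varepsilon/2$ their sections in the box are both full or both empty. Here $\psi=\mathrm{id}$.

Suppose that $\bar x_i$ is a vertex minimum of $\mathcal P$. Under MFCQ, multipliers of nearby problems are close to multipliers of $\mathcal P$. So $\bar x_i$ is also a vertex minimum of $\mathcal P''$. Both critical cones are then $\{0\}$, and the transformation has type $(1,1)$.

### Case 2: LICQ holds at $\bar x_i$

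Under a perturbation, a constraint in $J_{00}$ may acquire a positive multiplier or become inactive. We model these events separately. For $A\subset J_{00}$, $j\in J_{00}$, a cutoff $\chi$ and small $a>0$, define:

- $\mathcal P[A]$ by replacing $f$ with $f+a\chi\sum_{k\in A}g_k$;
- $\mathcal P\langle j\rangle$ by replacing $g_j$ with $g_j+a\chi$.

LEMMA 4.2. *Let $\mathcal P$ be any problem as in Section 3, with LICQ at the Kuhn–Tucker point $0$ and $f(0)=0$. Let $\frac12\le\gamma\le1$. For small $a$ the following hold.*

(a) *If $|J_{00}|\ge2$, then $E(\mathcal P)\approx E(\mathcal P\langle j\rangle)$.*

(b) *A transformation of type $(\gamma,\frac1{2\gamma})$ maps $E(\mathcal P)$ onto $E(\mathcal P[A])$.*

(c) *A transformation of type $(\gamma,\frac1{2\gamma})$ maps $E(\mathcal P\langle j\rangle)$ onto $E(\mathcal P)$.*

*For $|t|\ge\varepsilon$ these transformations are bi-Lipschitz with $\psi(t)=t$. If $\gamma=1$, then $\psi=\mathrm{id}$.*

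*Proof.* If $\mathcal P_\sigma$ is admissible, then so are $\mathcal P_\sigma[A]$ and $\mathcal P_\sigma\langle j\rangle$ for small $a$, by compactness in $\sigma$. By Lemmas 3.2 and 3.3 we may therefore assume that $f$ has the form (3.3), with $Q^*$ at our disposal. By Lemma 3.1 we may also replace $a\chi(x)$ by

$$b=a\chi(t,x)^2,$$

where $\chi$ is now any cutoff at the origin of $X$.

*Proof of (a).* Take $k\in J_{00}\setminus\{j\}$, and write $(v_k,v_j-v_k)=r(\cos\omega,\sin\omega)$. Let $Q^*$ be $r^2$ plus the squares of the remaining components of $v$. Let $\chi$ be independent of $\omega$.

With all variables but $\omega$ fixed, $f$ is constant. The constraints $v_k\ge0$ and $v_j+b\ge0$ describe the arc

$$-\tfrac\pi4-\omega_0\le\omega\le\tfrac\pi2,\qquad\omega_0=\arcsin\big(\min(1,b/r)/\sqrt2\big).$$

For $\mathcal P$ itself, $\omega_0=0$. Take a $2\pi$-periodic function $h$ with Lipschitz constant $\frac12$, $h(-\frac\pi4)=1$ and $h(\frac\pi2)=0$. The map $\omega\mapsto\omega-\omega_0h(\omega)$ carries one arc onto the other, and its derivative lies in $[\frac12,\frac32]$. Since $|D\omega_0|\le C/r$, it defines a bi-Lipschitz transformation.

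For (b) and (c), take $Q^*=|v|^2$. Put $x^1=(v_k)_{k\in A}$ in (b), and $x^1=v_j$ in (c). Let $x^2$ consist of the remaining components of $v$ together with $z^+$, and let $x^3=z^-$. The transformation will be a composition $T\circ S$. The map $T$ changes the problem, whereas $S$ preserves it and redistributes the loss of regularity.

*First step: the map $S$.* We construct a $\gamma$-Hölder transformation $S$ of $E(\mathcal P)$ onto itself such that:

(S) $S^{-1}$ is Lipschitz. Near the origin it is a $\frac1{2\gamma}$-Hölder function of $(t,\ x^1|x^1|,\ x^2,\ x^3,\ w)$.

For $\gamma=1$ take $S=\mathrm{id}$. For $\gamma<1$ consider the partial sums

$$p_0=0,\quad p_1=|x^1|^2,\quad p_2=p_1+|x^2|^2,\quad p_3=p_2-|x^3|^2,\quad p_{3+k}=p_{2+k}+w_k.$$

The last of them is $f$.

Let $\theta$ be an odd increasing homeomorphism of $\mathbb R$, smooth with positive derivative off $0$, such that $\theta(p)=p^\gamma$ for small $p>0$ and $\theta(p)=p$ for $p\ge1$. Put $\theta_e(p)=e^2\theta(p/e^2)$ for $e>0$, and $\theta_0=\mathrm{id}$. On bounded sets of $(p,e)$, the function $\theta_e(p)$ is $\gamma$-Hölder and $\theta_e^{-1}(p)$ is Lipschitz. Also $|\partial_e\theta_e|\le Ce$.

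Let $\sigma_e$ multiply each block $x^k$ and each $w_k$ by a positive factor, in such a way that every $p_k$ becomes $\theta_e(p_k)$. Explicitly,

$$x^k\mapsto x^k\Big(\frac{\theta_e(p_k)-\theta_e(p_{k-1})}{p_k-p_{k-1}}\Big)^{1/2},\qquad w_k\mapsto\theta_e(p_{3+k})-\theta_e(p_{2+k}),\tag{4.2}$$

and zero blocks stay zero. Then $\sigma_e$ preserves $M$, and $f\circ\sigma_e=\theta_e\circ f$. Its inverse is given by (4.2) with $\theta_e^{-1}$.

We claim that $\sigma_e(x)$ is $\gamma$-Hölder in $(x,e)$. This is clear for the $w_k$. The $k$-th block is homogeneous of degree $1$ in $(x^1,\dots,x^k,e)$, so by (H) it suffices to check it near nonzero points.

- If $(x^1,\dots,x^k)\ne0$, then $(p_{k-1},p_k)\ne(0,0)$. Either the denominator in (4.2) is nonzero, or $p_{k-1}=p_k\ne0$ and $\theta_e$ is smooth there. In both cases the quotient is locally positive and $\gamma$-Hölder.
- Near a point with $(x^1,\dots,x^k)=0$ and $e>0$, the block is $e^{1-\gamma}$ times a homogeneous function of degree $\gamma$. Here (H) applies again.

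The same argument shows that $\sigma_e^{-1}(x)$ is Lipschitz in $(x,e)$.

Fix a small $\delta<\varepsilon/2$ and a cutoff $\chi_0$ which equals $1$ on $[-\delta,\delta]$ and is supported in $[-2\delta,2\delta]$. For $0<e_0^2<\delta$ put

$$e(t,x)=e_0\,\chi_0(t)\prod_k\chi_0(p_k(x)),\qquad\psi=\theta_{e_0},\qquad\hat S(t,x)=\big(\psi(t),\sigma_{e(t,x)}(x)\big),$$

with $e=0$ outside the chart. Each $\theta_e$ only moves points within $[-\delta,\delta]$, so $e\circ\hat S=e$. Therefore $\hat S$ is a $\gamma$-Hölder transformation, with the Lipschitz inverse $(s,x)\mapsto(\psi^{-1}(s),\sigma^{-1}_{e(s,x)}(x))$. It maps $E(\mathcal P)$ onto

$$\{(s,x)\mid x\in M,\ f(x)\le\ell(s,x)\},\qquad\ell(s,x)=\theta_{e(s,x)}(\psi^{-1}(s)).$$

We have $\ell=s$ for $|s|\ge e_0^2$. We also have $\ell=s$ where $e=e_0$, which is a neighbourhood of the origin independent of $e_0$. Moreover $\ell$ is $C^1$ in $x$, and $|\ell-s|+|D_x\ell|\le Ce_0^2$. Finally, $\ell$ is Lipschitz in $s$. Indeed, for $|s|<\delta$ and $t=\psi^{-1}(s)$,

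$$\partial_s\ell=\theta'(t/e^2)\big/\theta'(t/e_0^2),$$

with numerator $1$ if $e=0$. This is bounded, because $e\le e_0$ and $\theta'(p)$ is comparable to $1+|p|^{\gamma-1}$.

For small $e_0$, Lemma 3.1 maps this set back onto $E(\mathcal P)$, by a transformation which is the identity near the origin. Let $S$ be $\hat S$ followed by that transformation. Near the origin, $S$ is given by (4.2) with a constant multiple of $\operatorname{sgn}(p)|p|^\gamma$ in place of $\theta_e$.

It remains to check the second part of (S). Put $\beta=1/(2\gamma)\in[\frac12,1]$ and $U=x^1|x^1|$, so that $p_1=|U|$. Near the origin, the components of $S^{-1}$ behave as follows.

- The first block is a constant times $U|U|^{\beta-1}$.
- The components $t$ and $w_k$ are Lipschitz in $t$ and the partial sums.
- For $k=2,3$, the $k$-th block is a function of $(p_1,x^2,\dots,x^k)$, locally Lipschitz off the origin. It is homogeneous of degree $2\beta$ when $p_1$ has weight $2$ and the other variables have weight $1$. So its $p_1$-derivative is $O(p_1^{\beta-1})$, and its other derivatives are bounded.

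All of them are $\beta$-Hölder in the variables listed in (S).

*Second step: the map $T$.* We construct $T$ with the following property.

(T) $T$ is a Lipschitz transformation which changes only $x^1$ and is supported in an arbitrarily small neighbourhood of the origin. Moreover, $x^1|x^1|$ is a Lipschitz function of $T(t,x)$.

By (S) and (T), the composition $T\circ S$ then has type $(\gamma,\frac1{2\gamma})$.

*Proof of (b).* We define $T^{-1}$. It sends $x^1=\varrho\omega$, $|\omega|=1$, to $r\omega$, where

$$r^2=\varrho^2+b(t,x)\,\varrho\sum_k|\omega_k|.$$

For small $a$, the $\varrho$-derivative of the right side is at least $\varrho+b$. So $T^{-1}$ is a homeomorphism, and $T$ maps $E(\mathcal P)$ onto $\{x\in M,\ f+b\sum_Av_k\le t\}$.

The $\omega$-derivative of the right side is $O(\varrho(\varrho+b))$, and its remaining derivatives are $O(\varrho)$. Also $\varrho\le r\le C(\varrho+b)$. Solving for $\varrho$, we find that its $\omega$-derivative is $O(r)$ and that all its other derivatives are bounded. Hence $T$ is Lipschitz. Finally, $r^2\omega=\varrho^2\omega+b\,\varrho\omega\sum|\omega_k|$ is Lipschitz in $(t,x)$. This is (T).

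*Proof of (c).* Write $v$ for the scalar $x^1$. Let $E_b$ be the set obtained from $E(\mathcal P)$ by replacing $v\ge0$ with $v+b\ge0$. Near the origin, $S$ sends $v$ to $\kappa\operatorname{sgn}(v)|v|^\gamma$, with a constant $\kappa>0$. So if the support of $\chi$ is small, then

$$S(E_b)=E_{b'},\qquad b'=\kappa a^\gamma(\chi\circ S^{-1})^{2\gamma}.$$

As $2\gamma\ge1$, the function $b'$ is Lipschitz, with constant $O(a^\gamma)$.

Let $T$ replace $v$ by the median of the three numbers

$$v,\qquad\max(v,0)+t-f(x),\qquad v+b'(t,x).$$

This map is Lipschitz, and it is the identity where $b'=0$. Near the origin, each of the three functions has $v$-derivative at least $|v|$ almost everywhere. Hence so does the median, and (T) follows.

Consider a line parallel to the $v$-axis which meets the support of $b'$. On it, $\tau=t-f+v^2$ is constant. Either the line misses both $E_{b'}$ and $E(\mathcal P)$, or it meets them in intervals $[v_0,\sqrt\tau]$ and $[0,\sqrt\tau]$, with $v_0\le0$. At $\sqrt\tau$ the first two numbers agree, so this point is fixed. At $v_0$ the first number is nonpositive, the other two are nonnegative, and one of those two vanishes. So $v_0$ goes to $0$. Thus $T(E_{b'})=E(\mathcal P)$. □

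We return to $\mathcal P'$ and $\mathcal P''$. Let $A\subset J_{00}$ be the set of indices whose multiplier is positive for $\mathcal P''$. Let $B\subset J_{00}$ be the set of indices which are inactive for $\mathcal P''$. The multipliers in $J_+$ stay positive. Starting from $\mathcal P'$, proceed as follows.

- If $B\ne J_{00}$, release the constraints in $B$ one at a time by (a). Then apply (b) if $A\neq\emptyset$.
- If $B=J_{00}\ne\emptyset$, release all but one by (a), and the last one by the inverse of (c).

At most one of these steps is not bi-Lipschitz, and no step is needed if $J_{00}=\emptyset$. For small values of $a$, the resulting problem lies in $\mathcal O$ and has the same sets $J_0$ and $J_+$ as $\mathcal P''$. By (2.1), the segment joining it to $\mathcal P''$ is admissible. Lemma 3.2 completes the passage to $E(\mathcal P'')$.

*Proof of the Main Theorem, (i)–(iii).* For (i), use Case 1, and Case 2 with $\gamma=1$. The only change of levels is then the diffeomorphism from Section 2.

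For (ii), we may increase the exponents until $\alpha\beta=\frac12$. Only Case 2 occurs, and we take $\gamma=\alpha$ in (b) and $\gamma=\beta$ in (c).

For (iii), Case 1 occurs only at vertex minima, and Case 2 only with $J_{00}=\emptyset$.

In each part, Lemma 2.1 yields the required equivalence. □

## 5. Sharpness of the Exponents

All problems in this section have compact feasible sets and satisfy C1–C3.

LEMMA 5.1. *An equivalence matches the points $(\bar t_i,\bar x_i)$ of the two problems, in the order of their values.*

*Proof.* Call $(t,x)\in E(\mathcal P)$ *regular* if there are a neighbourhood $V$ of $x$ in $\mathcal L^t$ and a homotopy $h_\tau:V\to\mathcal L^{t-\tau}$, for small $\tau\ge0$, which starts at the inclusion. Equivalences preserve this property.

Points with $f(x)<t$ are regular. If $f(x)=t$ and $x$ is not a Kuhn–Tucker point, a vector as in the proof of Lemma 3.1 provides the homotopy.

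A local minimum is not regular at its own level. At a Kuhn–Tucker point of positive index, use (3.1) and restrict $h_\tau$ to a small disc in the $z^-$-space. For small $\tau>0$, the map $z^-\circ h_\tau$ has a zero, by a degree argument. There $f\circ h_\tau\ge0$, a contradiction.

So the points $(\bar t_i,\bar x_i)$ are exactly the nonregular ones. Their order is preserved because $\psi$ is increasing. □

LEMMA 5.2. *Let $B^p,B^k$ be closed unit balls, and let $q<p$. Let $g:B^p\times B^k\to\mathbb R^k$ and $\pi:B^p\times B^k\to\mathbb R^q$ be continuous. If $k>0$, assume that $g\ne0$ on $B^p\times\partial B^k$ and that $g(0,\cdot)$ has nonzero degree. Then $g$ has two zeros $(u,z)$, $(u',z')$ with the same value of $\pi$ and with $|u-u'|\ge\frac12$.*

*Proof.* Suppose not, and let $Z=g^{-1}(0)$. By compactness, each point of $\mathbb R^q$ has a neighbourhood over which $u|_Z$ stays within $\frac12$ of a constant. A partition of unity gives a smooth map $\eta:\mathbb R^q\to\mathbb R^p$ with $|\eta\circ\pi-u|\le\frac12$ on $Z$. Extend $\eta\circ\pi-u$ from $Z$ to a continuous map $h$ with $|h|\le\frac12$.

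Since $q<p$, some $u_0$ with $|u_0|<\frac12$ is not a value of $\eta$. Then $(u+h-u_0,\ g)$ has no zero. But on the boundary it is homotopic, without zeros, to $(u,g(0,z))$, which has nonzero degree. □

LEMMA 5.3. *Let an equivalence of type $(\alpha,\beta)$ map a Kuhn–Tucker point with critical cone $\mathcal C$ to one of the same index with critical cone $\tilde{\mathcal C}$. If $\dim\mathcal C>\dim\tilde{\mathcal C}$, then $\alpha\beta\le\frac12$. If in addition $\psi$ is Lipschitz, then $\beta\le\frac12$.*

*Proof.* Use charts centred at the two points, and let both values be $0$. Choose an MF-vector $\xi$ with $Df(0)\xi\le\frac12$. Choose a ball $\mathcal B\subset\mathcal C$ of dimension $\dim\mathcal C$, close to $0$. By Taylor's formula, $r\mathcal B+r^2\xi\subset\mathcal L^{r^2}$ for small $r$.

Put $s=\psi(r^2)\le Cr^{2\alpha}$. Each point $\tilde x$ of $\phi_{r^2}(r\mathcal B+r^2\xi)$ satisfies $|\tilde x|\le Cr^\alpha$. By Hoffman's bound,

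$$\operatorname{dist}(\tilde x,\tilde{\mathcal C})\le C(s+|\tilde x|^2)\le Cr^{2\alpha}.$$

Apply Lemma 5.2 with $k=0$ to the orthogonal projection of $\tilde x$ onto $\operatorname{span}\tilde{\mathcal C}$. We obtain two points at distance at least $cr$ whose images are within $Cr^{2\alpha}$ of each other. Thus $r\le Cr^{2\alpha\beta}$, and $\alpha\beta\le\frac12$.

At index $0$, quadratic growth gives $|\tilde x|^2\le Cs$. The same argument then yields

$$r\le C\,\psi(r^2)^\beta,\tag{5.1}$$

which proves the second assertion in this case.

Now let the index be $k>0$. By Lemmas 3.2 and 3.3, we may assume that both objectives have the form (3.3) with $Q^*=|v|^2$. Near the origin,

$$\mathcal L^0=\Big\{w\ge0,\ v\ge0,\ \sum w_i+|v|^2+|z^+|^2\le|z^-|^2\Big\}.$$

Shrinking $(w,v,z^+)$ retracts this set onto the $z^-$-space and preserves the complement of the origin. So the inclusion of that space, and the projection onto it, induce isomorphisms in local homology. The same holds for the second problem. Hence $z^-\circ\phi_0$, restricted to a small fixed disc of the $z^-$-space, vanishes only at $0$ and has degree $\pm1$.

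Let $u=(v,z^+)$ range over a full-dimensional ball in $\{v\ge0,\ |u|\le1\}$, and let $z^-$ range over the disc. The points $(0,ru,z^-)$ lie in $\mathcal L^{r^2}$. Let $g$ be the $z^-$-component, and $\pi$ the $(v,z^+)$-component, of their images under $\phi_{r^2}$.

For small $r$, Lemma 5.2 applies with $p=\dim\mathcal C-k$ and $q=\dim\tilde{\mathcal C}-k$. At a zero of $g$, the image satisfies $|w|\le\psi(r^2)$. So two points at distance at least $cr$ have images within $2\psi(r^2)$ of each other. This gives (5.1) again. □

*Proof of the Main Theorem, (iv).* Let $\bar x$ be neither nondegenerate nor a vertex minimum. Some multiplier has $W(J_+)\ne\{0\}$. By Carathéodory's theorem, there is a multiplier with support $J^*\subset J_+$ such that the $Dh_i(\bar x)$ and the $Dg_k(\bar x)$, $k\in J^*$, are linearly independent. Still $W(J^*)\ne\{0\}$. Also $J^*\ne J_0$, since otherwise $\bar x$ would be nondegenerate.

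Pick $j\in J_0\setminus J^*$. We consider two arbitrarily small perturbations, cut off away from $\bar x$.

1. Add a positive constant to every $g_k$ with $k\in J_0\setminus J^*$.
2. Do this only for $k\ne j$. Add to $g_j$ an affine function vanishing at $\bar x$, so that $D\tilde g_j(\bar x)$ does not vanish on $W(J^*)$. Add a positive multiple of $\tilde g_j$ to $f$.

In both problems $\bar x$ is a Kuhn–Tucker point satisfying LICQ, with unchanged index. The critical cones have dimensions $\dim W(J^*)$ and $\dim W(J^*)-1$. One of these numbers differs from $\dim\mathcal C$. By Lemma 5.1, an equivalence from $\mathcal P$ to that problem fixes $(f(\bar x),\bar x)$. Apply Lemma 5.3 to this equivalence or to its inverse. □

EXAMPLE 5.1. *LICQ cannot be omitted in (ii).* For $(u,v,y,w)\in\mathbb R^3\times\mathbb R^3$, minimize $y+v^2$ subject to

$$0\le v\le1,\qquad y\le1,\qquad y\ge u^2+|w|^2\pm w_i\ \ (i=1,2,3),\qquad y\ge u^2+|w|^2.$$

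This convex problem satisfies Slater's condition. Its only Kuhn–Tucker point is $0$, which is strongly stable by Lemma 1.1(ii). So C1–C3 hold. We show that $(\alpha,\alpha)$-stability forces

$$\alpha\le(\sqrt{33}-1)/8<0.6.$$

Add $av$ to the objective, and replace the last constraint by $y\ge(1+a)u^2+|w|^2$. Here $a>0$ is small, and both changes are cut off far from $M$. The dimension of the critical cone drops from $2$ to $1$. For an equivalence of type $(\alpha,\alpha)$ and $s=\psi(t)$, inequality (5.1) gives $t\le Cs^{2\alpha}$.

Since $\psi(t)/t^{\alpha/2}\to0$ as $t\downarrow0$, there are arbitrarily small $t$ at which this quotient attains its maximum over $(0,t]$. Fix such a $t$. The perturbed lower level set at $s=\psi(t)$ contains the $2$-sphere

$$v=0,\qquad y=s,\qquad|w|=as/4,\qquad u=\sqrt{(s-|w|^2)/(1+a)}.$$

By the Borsuk–Ulam theorem, two antipodal points have preimages in $\mathcal L^t$ with the same coordinates $(u,v)$. For these coordinates put $\tau=t-u^2-v^2$. Both preimages lie within $C\tau$ of the point $x^*=(u,v,u^2,0)\in\mathcal L^{t-\tau}$. In particular, $s\le C\tau^\alpha$.

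By the choice of $t$, we have $\psi(t-\tau)\le s(1-\tau/t)^{\alpha/2}$. So the $u$-coordinate of $\phi_{t-\tau}(x^*)$ is at most $\sqrt{s/(1+a)}\,\big(1-\frac{\alpha\tau}{4t}\big)$. Comparing it with the $u$-coordinate of the sphere gives

$$\sqrt s\,\tau/t\le C(\tau^\alpha+s^{3/2})\le C\tau^\alpha.$$

Altogether,

$$s^{(1-\alpha)/\alpha}\le C\tau^{1-\alpha}\le Ct/\sqrt s\le Cs^{2\alpha-1/2}.$$

Letting $s\to0$ yields $4\alpha^2+\alpha\le2$, as claimed. □

Thus, when $\psi$ need not be bi-Lipschitz, the supremum of the $\alpha$ for which *every* structurally stable problem with compact feasible set is $(\alpha,\alpha)$-stable lies between $1/2$ and $(\sqrt{33}-1)/8$. We have not determined its value.
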